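# Optimal coverings for probability box propagation through Lipschitz neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probability boxes (p-boxes) can be propagated through a neural network by passing forward finitely many input distributions. For $n$ independent inputs in $[0,1]$ and a network that is $1$-Lipschitz in $\|\cdot\|_1$, the method of Chwiałkowski, Goubault and Putot [5] uses $2^N$ distributions to cover the output set with Wasserstein radius $O(n^2/N)$.

We determine how far this radius can be reduced in the same setting. For $m\le n$ outputs and $N\ge m\log_2(4n/m)$, we find the optimal worst-case radius up to logarithmic factors in $n$ and $N$. For fixed $m\ge3$ it passes through four regimes, decaying in $N$ with exponents $1/m$, $1/2+1/m$, $3/2$ and $1$. For one output it is $\Theta(\sqrt n/N)$. For $m\ge 2$ and large $N$ it is $nm/N$, up to a factor $O(\log(2n/m))$. The lower bounds are unconditional and are attained by ReLU networks. The upper bounds concern the number of distributions, not the time needed to select them.

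**Keywords:** Probability boxes · Neural network verification · Metric entropy.

## 1 Introduction

Probabilistic verification studies the output of a neural network whose input is random. The input distribution is seldom known exactly, and a p-box [6] accounts for this by admitting every cumulative distribution function (CDF) between two bounds. The network then has a whole set of possible output distributions. Set-based methods enclose this set, using Dempster-Shafer structures [7] or, for uncertain dependence, imprecise copulas [14].

The approach of [5] approximates the set from the inside. It covers each input p-box with precision $\varepsilon$ and propagates all products of the chosen distributions, obtaining an $nL\varepsilon$-covering of the output for an $L$-Lipschitz network. For non-parametric p-boxes on $[0,1]$, its staircase construction gives $2^{O(n/\varepsilon)}$ products. The authors suggest that many of these could be skipped if one could predict which are informative. They also note that property verification calls for coverings of the joint output set. This raises the question of how many distributions the best possible selection needs.

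Existing entropy estimates do not answer it. The space of all distributions on an $m$-dimensional cube has covering radius roughly $N^{-1/m}$ [10], and this rate also appears when the input distribution is fixed and the network varies [13]. Here the network is fixed and the input ranges over product distributions. Products of empirical marginals are studied in [4,8,11], with the aim of estimating one distribution or its integrals. The closest precedent for our rates is linear: the convex hull of a Lipschitz curve in a Hilbert space has covering radius $O(N^{-3/2})$ [2,15]. Our output sets are not convex, and their metric is not Hilbertian.

In this work we prove upper and lower bounds that match up to logarithmic factors, simultaneously in $n$, $m$ and $N$. The upper bounds use stratified random rounding, as in Makovoz's refinement of Maurey's method [12]. We analyse it with an inequality of Ivanisvili, van Handel and Volberg [9], and with the fact that $m$ noisy outputs carry little information about $n$ inputs. The lower bounds use networks in which some inputs choose a location in the output space and the others write a value there.

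### 1.1 Notation

- $c,C,C_1,C_2$ are positive absolute constants; $c$ and $C$ may change between occurrences. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if both directions hold.
- Lipschitz constants and the Wasserstein distance $W_1$ refer to $\|\cdot\|_1$.
- For a signed measure $\sigma$, $|\sigma|$ is its total variation norm. If $\sigma$ has mass zero, $\|\sigma\|_W=\sup\int\psi\,d\sigma$ over $1$-Lipschitz $\psi$. Thus $W_1(P,P')=\|P-P'\|_W$.
- $I(\cdot\,;\cdot)$ is mutual information, in natural logarithms.

## 2 Problem Statement

Let $f:[0,1]^n\to\mathbb R^m$ be a $1$-Lipschitz ReLU network. For Lipschitz constant $L$, all radii are multiplied by $L$. We write $P_\mu$ for the law of $f(\mathbf X)$ when $\mathbf X\sim\mu$. Given p-boxes $\mathcal X_1,\dots,\mathcal X_n$ supported in $[0,1]$, the output set is
$$\mathcal Y=\{P_\mu:\ \mu=\mu_1\otimes\dots\otimes\mu_n,\ \mu_i\in\mathcal X_i\}.$$

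**Definition 1 (Covering radius).** For an integer $N\geq1$, $e_N(\mathcal Y)$ is the infimum of the $\delta$ for which $\mathcal Y$ is covered by at most $2^N$ $W_1$-balls of radius $\delta$ centred in $\mathcal Y$. We let $R(n,m,N)$ be the supremum of $e_N(\mathcal Y)$ over all such networks and p-boxes.

Our problem is to determine $R$. The case $m=1$ is the covering of a marginal output set, problem P1 of [5]. As in Theorem 1 of [5], we work with exact output laws and leave sampling error aside.

## 3 Preliminaries

Throughout, $k=N/n$. The standard probabilistic inequalities we use can be found in [3].

**Coverings and packings.** If $2^N$ balls of radius $\delta$ with arbitrary centres cover $\mathcal Y$, then $e_N\le2\delta$. We may therefore use signed measures as centres, and prove upper bounds by covering the outputs of all product laws on $[0,1]^n$. Conversely, more than $2^N$ elements of $\mathcal Y$ at mutual distance at least $\delta$ force $e_N\ge\delta/2$.

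**Staircases.** Consider nondecreasing functions on an interval of length $\ell$, with values in a given interval of length $v$. Rounding down on a $q\times q$ grid approximates each of them within $2\ell v/q$ in $L_1$, using at most $\binom{2q}{q}$ functions. Hence, for every integer $q\ge0$,
$$4^q\text{ functions suffice for }L_1\text{ error }4\ell v/(q+1).\tag{1}$$
On the line, $W_1$ is the $L_1$ distance between CDFs. For product laws, coupling each input separately, as in [5], gives
$$W_1(P_\mu,P_{\mu'})\le\sum_iW_1(\mu_i,\mu_i').\tag{2}$$
Taking $q=\lfloor k/2\rfloor$, we recover the guarantee of [5]:
$$e_N\lesssim n/(k+1)\le n^2/N.\tag{3}$$

**Concentration.** For independent inputs, the Efron-Stein and McDiarmid inequalities give
$$\mathbb E\|f-\mathbb Ef\|_2^2\le n,\qquad \mathbb P(|f_l-\mathbb Ef_l|>u\sqrt n)\le2e^{-2u^2}.\tag{4}$$
The means $\mathbb Ef$ lie in a $\|\cdot\|_1$-ball of radius $n/2$. By a volume argument, this ball is covered by $(1+\sqrt{n/m})^m$ balls of radius $\sqrt{nm}$. If $m\le n$ and $N\ge m\log_2(4n/m)$, that number is at most $2^{N/2}$. Since $\mathbb E\|f-\mathbb Ef\|_1\le\sqrt{nm}$, point masses at the centres then give
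$$e_N\le4\sqrt{nm}.\tag{5}$$

## 4 Main theoretical results

Put $\Lambda=\lceil\log_2(4nN)\rceil$, $\Delta=\sqrt{nm}\,N^{-1/m}$ and
$$\Psi=\min\left\{\Delta,\ \ \frac mk+\frac1{\sqrt k}\min\Big(\Delta,\frac{\sqrt{nm}}k\Big)\right\}.$$

**Theorem 1.** *For $1\le m\le n$ and $N\ge m\log_2(4n/m)$,*
$$\frac{\Psi}{\min(m,\Lambda)^2}\ \lesssim\ R(n,m,N)\ \lesssim\ \Lambda^4\,\Psi .$$

The condition on $N$ provides enough bits to locate the mean of the output. Table 1 shows the resulting regimes.

**Table 1.** Order of $\Psi$ for fixed $m\ge2$. For $m=2$ the last three regimes merge.

| Range of $N$ | Order of $\Psi$ | Guarantee (3) |
|---|---|---|
| $N\le n$ | $\sqrt n\,N^{-1/m}$ | $n$ |
| $n\le N\le n^{m/(m-1)}$ | $n\,N^{-1/2-1/m}$ | $n^2/N$ |
| $n^{m/(m-1)}\le N\le n^2$ | $n^2N^{-3/2}$ | $n^2/N$ |
| $N\ge n^2$ | $n/N$ | $n^2/N$ |

The next theorem has no logarithm of $N$, so the comparison with (3) remains meaningful as $N\to\infty$.

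**Theorem 2.**

1. *If $N\ge\log_2(4n)$, then $R(n,1,N)\asymp\sqrt n/N$.*
2. *If $2\le m\le n$ and $N\ge Cn^3$, then*
$$\frac{nm}N\lesssim R(n,m,N)\lesssim\frac{nm}N\log\frac{2n}m .$$
3. *If $m>n/2$, then $R(n,m,N)\asymp n\min(1,n/N)$ for all $N\ge1$.*

Thus (3) is optimal when the number of outputs is comparable to the number of inputs, and loses an unbounded factor when $m=o(n)$.

Sections 5 and 6 prove the upper and lower bounds. The lemmas are proved in the appendix.

## 5 Constructing coverings of output sets

### 5.1 Random rounding

Let $\kappa\geq1$ be an integer and $M$ a multiple of $\kappa$. Call a law *$M$-discrete* if it is uniform on a list of $M$ points of $\{0,1/M,\dots,1\}$, with repetitions allowed. By staircase rounding and (2), making all inputs $M$-discrete moves the output by at most $2n/M$.

Let $\mu$ be a product of $M$-discrete laws. Divide $[0,1]$ into $\kappa$ equal intervals. Cut the sorted list of $\mu_i$ after every $M/\kappa$ points, and also whenever it enters a new interval. This gives at most $2\kappa$ *strata*, each of mass $w_{ij}\le1/\kappa$ and diameter at most $1/\kappa$. Draw one uniform entry $S_{ij}$ from each stratum, independently, and set
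$$\nu_S=\bigotimes_{i=1}^n\Big(\sum_jw_{ij}\delta_{S_{ij}}\Big).$$
Then $\mathbb E\nu_S=\mu$. Each factor is described by $2\kappa$ sorted grid points and $2\kappa$ weights that are multiples of $1/M$. As $\mu$ and $S$ vary, the number of possible $\nu_S$ is therefore at most
$$\binom{M+2\kappa}{2\kappa}^{2n}\le(5M/\kappa)^{4\kappa n}.\tag{6}$$

Inequality (2) bounds the rounding error by $n/\kappa$. The first lemma shows that much of this error cancels. Put $I_0=m\log(1+n\kappa/m)$.

**Lemma 1 (Rounding error in $W_1$).** *For every $t\ge8$,*
$$\mathbb E\,W_1(P_{\nu_S},P_\mu)\lesssim\frac m\kappa+\frac{\sqrt m}\kappa\sqrt{\frac{nt}\kappa+\frac{I_0}{\log t}}.$$

Let $K_h(y)=(2h)^{-m}e^{-\|y\|_1/h}$ be the Laplace density. Its mean norm is $mh$, so
$$\|\sigma-\sigma*K_h\|_W\le mh\,|\sigma|.\tag{7}$$

**Lemma 2 (Rounding error after smoothing).** *For every $h\ge1/\kappa$,*
$$\mathbb E\,\big|(P_{\nu_S}-P_\mu)*K_h\big|\lesssim\sqrt{I_0}\,\Big(\frac1{\sqrt\kappa}+\frac1{h\kappa}\Big).$$

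### 5.2 Coarse scales

To reach the second regime of Table 1, we use rounding only at fine scales and record the coarse shape of the output directly. Let $T_h$ be the linear operator that convolves a measure with $K_h$ and then rounds each coordinate down to $h\mathbb Z$. Every law $P$ satisfies $\|P-T_hP\|_W\le2mh$.

**Lemma 3 (Coarse covering).** *There is a constant $C_1$ with the following property. If $m\le n$ and $h:=C_1\Lambda^2\sqrt n\,N^{-1/m}\le\sqrt n$, then $m\le\Lambda$, and the laws $T_hP_\mu$, over all product laws $\mu$, are covered by $2^{N/2}$ balls of radius $2/N$.*

### 5.3 Proofs of the upper bounds

*Proof (of Theorem 1, upper bound).* Fix $h$ as in Lemma 3. Since $\Psi$ is the minimum of
$$\Delta,\qquad m/k+\sqrt{nm}\,k^{-3/2},\qquad m/k+\Delta/\sqrt k,$$
we bound $e_N$ in terms of each.

*First bound.* If $h>\sqrt n$, then $\sqrt{nm}\lesssim\Lambda^2\Delta$ and we use (5). Otherwise Lemma 3 gives
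$$e_N\lesssim mh+1/N\lesssim mh\lesssim\Lambda^{5/2}\Delta.\tag{8}$$
In both cases $e_N\lesssim\Lambda^{5/2}\Delta$. As $\Psi\ge\Delta\min(1,k^{-3/2})$, this proves the claim when $k<16\Lambda$.

From now on let $k\ge16\Lambda$, $\kappa=\lfloor k/(16\Lambda)\rfloor$ and $M=\kappa nN$. Then (6) is at most $2^{N/2}$ and $I_0\lesssim m\Lambda$. Discretising the inputs costs at most $2/N\le 2m/k$, so it suffices to treat products $\mu$ of $M$-discrete laws.

*Second bound.* For each $\mu$, some value of $S$ achieves the bound of Lemma 1 with $t=8$. Hence
$$e_N\lesssim\Lambda^{3/2}\big(m/k+\sqrt{nm}\,k^{-3/2}\big).\tag{9}$$

*Third bound.* We show that $e_N\lesssim\Lambda^4(m/k+\Delta/\sqrt k)$. This follows from (9) if $h>\sqrt n$, and from $e_N\lesssim mh$ if $h<1/\kappa$. Assume then that $1/\kappa\le h\le\sqrt n$.

Put $h_j=2^{-j}h$ for $0\le j\le j_*$, where $1/\kappa\le h_{j_*}<2/\kappa$. Then $j_*\le\Lambda$. Let $\sigma=P_{\nu_S}-P_\mu$ and $\sigma_j=\sigma*K_{h_j}$. We have
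$$\|\sigma-\sigma_{j_*}\|_W\le4m/\kappa,\qquad\|\sigma_0-T_h\sigma\|_W\le mh|\sigma_0|.$$
Comparing $\sigma_j$ and $\sigma_{j+1}$ with $\sigma*K_{h_j}*K_{h_{j+1}}$ by (7) gives
$$\|\sigma_j-\sigma_{j+1}\|_W\le mh_{j+1}|\sigma_j|+mh_j|\sigma_{j+1}|.$$
We sum these inequalities and apply Lemma 2. Since $m\le\Lambda$, we have $\sqrt{I_0}\lesssim\Lambda$, and so
$$\mathbb E\|\sigma-T_h\sigma\|_W\lesssim\frac m\kappa+\Lambda\Big(\frac{mh}{\sqrt\kappa}+\frac{m\Lambda}\kappa\Big)\lesssim\Lambda^4\Big(\frac mk+\frac\Delta{\sqrt k}\Big).$$
Choose $S$ achieving this bound and write
$$P_\mu=(P_{\nu_S}-T_hP_{\nu_S})+T_hP_\mu-(\sigma-T_h\sigma).$$
The first term takes at most $2^{N/2}$ values. The second is within $2/N$ of one of $2^{N/2}$ laws. Their sums are the required $2^N$ centres. □

*Proof (of Theorem 2, upper bounds).* For part 1, choose a point $y_0$ within $\sqrt n$ of the mean, among $2^{N/2}$ candidates as in Section 3. By (4), $\mathbb E(f-y_0)^2\le2n$.

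Cut the line at $y_0$ and at $y_0\pm2^j\sqrt n$ for $j\ge0$. Each $j$ contributes two intervals of length at most $2^j\sqrt n$. On each, Chebyshev's inequality confines the CDF to a known range of length $O(4^{-j})$. Apply (1) there with $q_j=\lfloor2^{-j/2}N/32\rfloor$. There are at most $\prod_j4^{2q_j}\le2^{N/2}$ choices, and the total $L_1$ error is at most
$$C\sum_j\frac{2^{-j}\sqrt n}{2^{-j/2}N}\lesssim\frac{\sqrt n}N.$$

For part 2, take $\kappa=\lfloor k/(4\log_2(10n/m))\rfloor$ and $M=\kappa\lceil n/m\rceil$. Then (6) is at most $2^N$, and discretisation costs at most $2m/\kappa$. The assumption $N\ge Cn^3$ gives $\kappa\ge8^4(n/m)^{4/3}$. With $t=\kappa^{1/4}\ge8$ we get $nt/\kappa\le m$ and $I_0\lesssim m\log t$. Lemma 1 now gives $e_N\lesssim m/\kappa$.

Part 3 is (3). □

## 6 Constructing networks with large output sets

We build one block and place copies of it side by side.

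**Lemma 4 (Parallel blocks).** *Let $r\ge1$ be an integer and $B=\lceil N/r\rceil$. Suppose that a $1$-Lipschitz network with at most $n/r$ inputs and $m/r$ outputs has an output set containing $64^B$ laws at mutual distance at least $\delta$. Then $R(n,m,N)\ge r\delta/4$.*

**Encoding words in p-boxes.** Let $\mathcal U_\kappa$ be the p-box with focal intervals $[(j-1)/\kappa,j/\kappa]$, each of mass $1/\kappa$. It is the usual outer discretisation of the uniform law. For $s\in\{0,1\}^{p\times\kappa}$, let $\mu_{s,i}\in\mathcal U_\kappa$ be uniform on the points $(j-1+s_{ij}/2)/\kappa$, and put $\mu_s=\bigotimes_{i\le p}\mu_{s,i}$.

If $p\kappa\ge40B$, the Gilbert-Varshamov bound gives $e^{p\kappa/8}\ge64^B$ words that differ pairwise in at least $p\kappa/4$ places. We call a set of $64^B$ such words a *code*. Distinct codewords satisfy
$$\frac1p\sum_iW_1(\mu_{s,i},\mu_{s',i})\ge\frac1{8\kappa}.\tag{10}$$

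The next lemma lets one network display many functions of $\mu_s$, each at its own location.

**Lemma 5 (Addressing).** *Let $d,n_0,b,p\ge1$ be integers and $a=\sqrt{n_0}/(2b)$. For each $z\in\{0,\dots,b-1\}^d$, let $g_z:[0,1]^p\to[0,a]$ be a $1$-Lipschitz ReLU network. There are a $1$-Lipschitz ReLU network with $dn_0+p$ inputs and $d$ outputs, and a product law $\zeta$ on $[0,1]^{dn_0}$, such that for all laws $\mu,\mu'$ on $[0,1]^p$,*
$$W_1(P_{\zeta\otimes\mu},P_{\zeta\otimes\mu'})\ge\frac1{16d}\cdot\frac1{b^d}\sum_zW_1(g_{z\#}\mu,\,g_{z\#}\mu').$$

Here $g_\#\mu$ is the image of $\mu$ under $g$. We regard each factor of $\zeta$ as a p-box with a single element.

**Lemma 6 (Separating functions).** *There is a constant $C_2$ with the following property. For every code, integer $J\ge C_2B$ and $a>0$, there are $1$-Lipschitz ReLU networks $g_1,\dots,g_J:[0,1]^p\to[0,a]$ such that distinct codewords satisfy*
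$$\frac1J\sum_zW_1(g_{z\#}\mu_s,\,g_{z\#}\mu_{s'})\gtrsim\frac1{\sqrt\kappa}\min\Big(a,\frac{\sqrt p}\kappa\Big).$$

*Proof (of Theorems 1 and 2, lower bounds).* In each construction we specify $r$ and $p$, set $B=\lceil N/r\rceil$ and $\kappa=\lceil40B/p\rceil$, and apply Lemma 4. Note that $\kappa\lesssim N/(rp)+1$.

*Many outputs.* If $m>n/2$, use $r=\min(m,n)$ copies of the identity, with $p=1$. By (10), $R\gtrsim n/(k+1)$. This proves all the lower bounds in this case, because $\Psi\lesssim n/(k+1)$ when $m\le n$.

Now let $m\le n/2$ and $n_0=\lfloor n/(2m)\rfloor\ge n/(4m)$. The next two constructions use Lemma 5 with $r=\lfloor m/d\rfloor$ and $p\le dn_0$. They therefore need at most $n$ inputs and $m$ outputs.

*One input per address.* Take $d=\min(m,2)$, $b=\lfloor\sqrt{n_0}\rfloor$ and $p=b^d$. Index the $p$ inputs by the addresses and put $g_z(x)=x_z/2$, which is allowed since $a\ge1/2$. By (10), $R\gtrsim r/\kappa$. We have $rp\gtrsim n$ if $m\ge2$, and $p\gtrsim\sqrt n$ if $m=1$. Hence
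$$R\gtrsim\frac m{k+1}\quad(m\ge2),\qquad R\gtrsim\min\Big(1,\frac{\sqrt n}N\Big)\quad(m=1).\tag{11}$$

*All inputs at each address.* Take $d=\min(m,\Lambda)$, $p=dn_0$ and $b=\lceil(C_2N)^{1/d}\rceil$. Then $b^d\ge C_2B$, so Lemma 6 supplies the functions $g_z$. We have $b\lesssim N^{1/m}$, using $N^{1/\Lambda}\le2$ when $d=\Lambda$. Also $rd\ge m/2$ and $rp\ge n/8$, so $\kappa\lesssim k+1$. Therefore
$$R\gtrsim\frac r{d\sqrt\kappa}\min\Big(\frac{\sqrt{n_0}}b,\frac{\sqrt{n_0}}\kappa\Big)\gtrsim\frac1{d^2\sqrt{k+1}}\min\Big(\Delta,\frac{\sqrt{nm}}{k+1}\Big).\tag{12}$$

For $k\le1$, (12) gives $R\gtrsim\Delta/d^2$. For $k>1$ and $m=1$, (11) gives $R\gtrsim\Delta$. For $k>1$ and $m\ge2$, averaging (11) and (12) gives $R\gtrsim\Psi/d^2$. This proves Theorem 1.

Part 1 of Theorem 2 follows because $\Psi=\sqrt n/N$ when $m=1$. Part 2 follows from (11). □

## 7 Practical considerations

**Number of propagated distributions.** To reach radius $nL\varepsilon$, the construction of [5] uses $\exp(O(n/\varepsilon))$ distributions. For $\varepsilon$ small enough in terms of $n$, Theorem 2 gives the best worst-case count. It is $\exp(\Theta(1/(\sqrt n\,\varepsilon)))$ for a marginal output set. For a joint output set with $2\le m\le n$, it lies between $\exp(cm/\varepsilon)$ and $\exp(Cm\log(2n/m)/\varepsilon)$.

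**Other covering families.** Our lower bounds exhibit separated output laws, so they hold for arbitrary centres. They apply to empirical distributions, to the Gaussian mixtures proposed in [5], and to selection rules that inspect the network. They are worst-case bounds, and the networks and p-boxes attaining them depend on $N$.

**Property verification.** A joint covering controls safety probabilities up to a margin. Let $A^\gamma$ be the $\gamma$-neighbourhood of a Borel set $A$. Testing against $\max(0,1-\operatorname{dist}(\cdot,A)/\gamma)$ shows that $W_1(P,P')\le\delta$ implies $P(A)\le P'(A^\gamma)+\delta/\gamma$.

## 8 Future work

1. *Logarithmic factors.* We do not know whether the factor $\log(2n/m)$ in Theorem 2 is necessary. We have not optimised the powers of $\Lambda$ in Theorem 1.
2. *Selecting the distributions.* The rounded laws $\nu_S$ may lie outside the input p-boxes. Moving the centres back into $\mathcal Y$ at most doubles the radius, but we give no efficient procedure for doing so.

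## 9 Conclusions

For independent inputs in $[0,1]$, $m\le n$ and $N\ge m\log_2(4n/m)$, we determined up to logarithmic factors the best accuracy that $2^N$ distributions can guarantee for Lipschitz networks. At high precision and for $m\ge2$, the factor $n$ in the exponent of the covering size of [5] can be replaced by $m\log(2n/m)$, and by nothing of smaller order than $m$.

## A Proofs of lemmas

The first two proofs share the following setting. Let $Q_1,\dots,Q_n$ be independent of each other and of $S$, with $\mathbb P(Q_i=j)=w_{ij}$. Put $X_i=S_{iQ_i}$ and $\mathbf Y=f(\mathbf X)+\mathbf Z$, where $\mathbf Z$ is independent noise with density $K_h$ and $h\ge1/\kappa$. Then $\mathbf X$ has law $\mu$, and its law given $S$ is $\nu_S$.

Whatever the law of $\mathbf X$, we have $\mathbb E\|\mathbf Y-f(0)\|_1\le n+mh$. Among densities with mean norm at most $mh'$, the entropy is maximised by $K_{h'}$, where it equals $m\log(2eh')$. Hence
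$$I(\mathbf X;\mathbf Y)\le m\log\big(1+n/(mh)\big)\le I_0,\tag{13}$$
and the same holds given any value of $S$. We also use
$$K_h(y+u)\le e^{\|u\|_1/h}K_h(y).\tag{14}$$
Finally, let $\varphi(u)=u\log u-u+1\ge0$.

*Proof (of Lemma 1).* Take $h=1/\kappa$, and let $F_S$ be the density of $P_{\nu_S}*K_h$. By (7),
$$W_1(P_{\nu_S},P_\mu)\le2mh+\|F_S-\mathbb EF_S\|_W.$$

*Step 1: introducing independent coefficients.* This is the argument of [9], adapted to general finite product spaces. For $\alpha=(i,j)$, let $S^{(\alpha)}$ be $S$ with $S_\alpha$ replaced by the first point of its stratum. Put $D_\alpha(S)=F_S-F_{S^{(\alpha)}}$.

Let the $\xi_\alpha$ be independent Bernoulli variables with mean $\theta$. Form $S^\xi$ by keeping $S_\alpha$ when $\xi_\alpha=1$ and resampling it otherwise. The polynomial $G(\theta)=\mathbb E[F_{S^\xi}\mid S]$ satisfies $G(1)=F_S$ and $G(0)=\mathbb EF_S$. With $\eta_\alpha=(\xi_\alpha-\theta)/(\theta(1-\theta))$,
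$$G'(\theta)=\sum_\alpha\mathbb E[\eta_\alpha F_{S^\xi}\mid S]=\mathbb E\Big[\sum_\alpha\eta_\alpha D_\alpha(S^\xi)\,\Big|\,S\Big].$$
The second equality holds because the subtracted term does not depend on $\xi_\alpha$. Given $\xi$, the vector $S^\xi$ has the law of $S$. Thus
$$\mathbb E\|F_S-\mathbb EF_S\|_W\le\int_0^1\mathbb E\Big\|\sum_\alpha\eta_\alpha D_\alpha(S)\Big\|_Wd\theta,\tag{15}$$
where the $\eta_\alpha$ are centred, independent of each other and of $S$, and have variance $1/(\theta(1-\theta))$.

*Step 2: writing each difference as a flow.* On the event $Q_i=j$, obtain $\mathbf X'$ from $\mathbf X$ by moving $X_i$ to the first point of its stratum. The vector $u=f(\mathbf X)-f(\mathbf X')$ satisfies $\|u\|_2\le\|u\|_1\le h$. We have $D_\alpha=-\operatorname{div}V_\alpha$, where
$$V_\alpha(y)=w_{ij}\,\mathbb E\Big[u\int_0^1K_h(y-f(\mathbf X)+\tau u)\,d\tau\,\Big|\,S,\,Q_i=j\Big].$$
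Put $\beta_{ij}(y)=\mathbb P(Q_i=j\mid S,\mathbf Y=y)$. By (14) and Bayes' rule,
$$\|V_\alpha(y)\|_2\le eh\,F_S(y)\,\beta_{ij}(y).$$
These fields are Lipschitz and decay exponentially. Integration by parts therefore gives $\|\operatorname{div}V\|_W\le\int\|V\|_1\le\sqrt m\int\|V\|_2$ for any linear combination $V$ of them.

We insert this in (15) and use orthogonality of the $\eta_\alpha$ at each $y$. Since $\int_0^1(\theta(1-\theta))^{-1/2}d\theta=\pi$, Jensen's inequality gives
$$\mathbb E\|F_S-\mathbb EF_S\|_W\le\pi\sqrt m\;\mathbb E\int\Big(\sum_\alpha\|V_\alpha(y)\|_2^2\Big)^{1/2}dy\le\pi eh\sqrt m\,\Big(\mathbb E\sum_{i,j}\beta_{ij}(\mathbf Y)^2\Big)^{1/2}.$$

*Step 3: bounding the posterior probabilities.* Fix $i$. The terms with $\beta_{ij}\le tw_{ij}$ contribute at most $t/\kappa$ to $\sum_j\beta_{ij}^2$. Every other term satisfies
$$w_{ij}\,\varphi(\beta_{ij}/w_{ij})\ge\beta_{ij}(\log t-1)\ge\tfrac12\beta_{ij}^2\log t.$$
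The sum of $w_{ij}\varphi(\beta_{ij}/w_{ij})$ over all $j$ has expectation $I(Q_i;\mathbf Y\mid S)$. The $Q_i$ are independent given $S$, so (13) gives
$$\sum_iI(Q_i;\mathbf Y\mid S)\le I(Q_1,\dots,Q_n;\mathbf Y\mid S)\le I_0.$$
Hence $\mathbb E\sum_{i,j}\beta_{ij}^2\le nt/\kappa+2I_0/\log t$, which proves the lemma. □

*Proof (of Lemma 2).* Put $\lambda=1/(h\kappa)\le1$. By Pinsker's and Jensen's inequalities, the left side is at most $\sqrt{2I(S;\mathbf Y)}$. By (13), it suffices to prove
$$I(S;\mathbf Y)\le(48/\kappa+\lambda^2)\,I(\mathbf X;\mathbf Y).\tag{16}$$

We reduce to one input by the usual tensorisation argument for strong data processing inequalities (see [1]). Write $S_i=(S_{ij})_j$. The pairs $(S_i,X_i)$ are independent, and given $X_{<i}$ the vector $S_{<i}$ is independent of $(S_i,\mathbf Y)$. Therefore
$$I(S;\mathbf Y)=\sum_iI(S_i;\mathbf Y,S_{<i})\le\sum_iI(S_i;\mathbf Y,S_{<i},X_{<i})=\sum_iI(S_i;\mathbf Y\mid X_{<i}).$$
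Also $I(\mathbf X;\mathbf Y)=\sum_iI(X_i;\mathbf Y\mid X_{<i})$. We compare the two sums term by term.

Condition on a value of $X_{<i}$. Let $\ell_y(x)$ be the density of $\mathbf Y$ at $y$ given $X_i=x$, divided by the density of $\mathbf Y$ at $y$. Given $S_i$, the corresponding ratio is $\sum_jw_{ij}\ell_y(S_{ij})$, a sum of independent terms with total mean $1$. Bounding relative entropy by the $\chi^2$-divergence, we get
$$I(S_i;\mathbf Y)\le\mathbb E_y\sum_jw_{ij}^2\operatorname{Var}\ell_y(S_{ij}),\qquad I(X_i;\mathbf Y)=\mathbb E_y\sum_jw_{ij}\,\mathbb E\varphi(\ell_y(S_{ij})),$$
where $y$ has the law of $\mathbf Y$ and the inner moments are taken at fixed $y$.

Fix $y$ and $j$, and let $\ell_-$ be the minimum of $\ell_y$ on the stratum. By (14), $\ell_y\le e^\lambda\ell_-\le(1+2\lambda)\ell_-$ there.

- If $\ell_-\le8$, then $\ell_y\le24$ on the stratum. Since $\varphi(u)\ge(u-1)^2/48$ on $[0,24]$, we get $w_{ij}\operatorname{Var}\ell_y\le(48/\kappa)\,\mathbb E\varphi(\ell_y)$.
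- If $\ell_->8$, then $\varphi(\ell_y)\ge\ell_-$ on the stratum. Also $\operatorname{Var}\ell_y\le\lambda^2\ell_-^2$ and $w_{ij}\ell_-\le1$. Hence $w_{ij}\operatorname{Var}\ell_y\le\lambda^2\,\mathbb E\varphi(\ell_y)$.

Multiplying by $w_{ij}$, summing and averaging proves (16). □

*Proof (of Lemma 3).* The constants $C$ below do not depend on $C_1$, which we take large. The assumption gives $N\ge(C_1\Lambda^2)^m$. Hence $m\le\Lambda$ and $\Lambda^2\le N/C_1$. Also $h\ge1/N$.

Round the mean of $P_\mu$ down to a point $y_0\in h\mathbb Z^m$. There are at most $(n/h+2)^m\le2^{m\Lambda}\le2^{N/C_1}$ possibilities. Let $\mathbf U\sim T_hP_\mu$. By (4) and $h\le\sqrt n$, each coordinate of $\mathbf U-y_0$ exceeds $u\sqrt n$ in absolute value with probability at most $Ce^{-u/2}$.

Clipping $\mathbf U$ to a lattice cube of side $C\Lambda\sqrt n$ around $y_0$ therefore costs at most $1/N$ in $W_1$. This cube has diameter $D\le C\Lambda m\sqrt n$, and its number of lattice points is
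$$J\le(C\Lambda\sqrt n/h)^m=\big(C/(C_1\Lambda)\big)^mN\le CN/(C_1\Lambda).$$

Round all masses down to multiples of $1/\lceil JDN\rceil$ and put the remainder at $y_0$. This costs at most a further $1/N$. It leaves at most $2^{C\Lambda J}\le2^{CN/C_1}$ laws for each $y_0$. For large $C_1$, the total is at most $2^{N/2}$. □

*Proof (of Lemma 4).* Place $r$ copies on disjoint inputs and outputs. Ignore the remaining inputs and set the remaining outputs to zero. The resulting network is $1$-Lipschitz.

A word of length $r$ over an alphabet of size $64^B$ selects one law in each copy. At most $2^r8^{Br}$ words differ from a given word in fewer than $r/2$ places. A greedy choice thus gives at least $(8^B/2)^r>2^N$ words that differ pairwise in at least $r/2$ places.

Any coupling of two output laws induces a coupling in each block, and the costs add. The selected laws are therefore at mutual distance at least $r\delta/2$. □

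*Proof (of Lemma 5).* Split the first $dn_0$ inputs into $d$ groups. Under $\zeta$, each group has $n_0-1$ fair Bernoulli inputs and one uniform input. The sum of a group has a piecewise constant density. It is bounded by the largest binomial probability, which is at most $1/\sqrt{n_0}$.

Let $t_l$ be $b$ times the CDF of this sum, evaluated at the sum of group $l$. Then $t=(t_1,\dots,t_d)$ is uniform on $[0,b]^d$. It is a piecewise linear function of the inputs, with Lipschitz constant at most $1/(2a)$.

Put $\eta=1/(8d)$. Let $\chi$ be a continuous piecewise linear function with slope at most $4d$ that equals $j$ on $[j+\eta,j+1-\eta]$ for $0\le j<b$. Define
$$\rho(t)=a\min\Big(1,\max\big(0,\ \eta^{-1}\min_l\operatorname{dist}(t_l,\mathbb Z)-1\big)\Big),$$
$$\tilde f=2a\,\big(\chi(t_1),\dots,\chi(t_d)\big)+\min\big(g_{\lfloor t\rfloor}(x),\rho(t)\big)\,\mathbf e_1,$$
where $x$ denotes the last $p$ inputs, $\mathbf e_1$ is the first basis vector, and the last term is zero when $\rho=0$.

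Since $\rho$ vanishes near the cell boundaries, $\tilde f$ is continuous. It is a ReLU network, because its last coefficient equals $\sum_z\min(g_z,\rho\mathbf 1_{\lfloor t\rfloor=z})$, and each $\rho\mathbf 1_{\lfloor t\rfloor=z}$ is built from affine functions by minima and maxima. Each of the two terms of $\tilde f$ is $4d$-Lipschitz in the first $dn_0$ inputs, and $\tilde f$ is $1$-Lipschitz in $x$. We use the network $\tilde f/(8d)$.

Let $H_z(u)=\mu(g_z>u)-\mu'(g_z>u)$. Choose a $1$-Lipschitz $\psi_z:[0,a]\to[0,a]$ with derivative $\operatorname{sign}H_z$ almost everywhere. The segments $2az+[0,a]\mathbf e_1$ are at mutual distance at least $a$. Hence the $\psi_z$ define a $1$-Lipschitz function on their union, which extends to a $1$-Lipschitz $\psi$ on $\mathbb R^d$.

When $\rho=0$, the output does not depend on $x$. When $\rho>0$, it lies on the segment indexed by $\lfloor t\rfloor$. The variables $\rho$, $\lfloor t\rfloor$ and $x$ are independent, so
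$$\mathbb E_{\zeta\otimes\mu}\psi(\tilde f)-\mathbb E_{\zeta\otimes\mu'}\psi(\tilde f)=\frac1{b^d}\sum_z\int_0^a\mathbb P(\rho>u)\,|H_z(u)|\,du.$$
Finally, $\mathbb P(\rho=a)=(1-4\eta)^d\ge1/2$ and $\int_0^a|H_z|=W_1(g_{z\#}\mu,g_{z\#}\mu')$. Dividing by $8d$ gives the claim. □

*Proof (of Lemma 6).* Put $\alpha=p^{-1/2}$ and $a'=\min(a,\sqrt p/(2\kappa))$. For $i\le p$, let $\gamma_i$ linearly interpolate independent random signs at the points $j/(2\kappa)$, $0\le j\le2\kappa$. Independently, let $\omega$ be uniform on $\{0,\pi/2\}$. Define
$$g(x)=\frac{a'}\pi\operatorname{dist}\Big(\omega+\alpha\sum_i\gamma_i(x_i),\ 2\pi\mathbb Z\Big).$$
On the cube, this is a ReLU network with values in $[0,a']$ and Lipschitz constant at most $4\kappa\alpha a'/\pi\le1$.

Fix distinct codewords $s,s'$. Testing against $u\mapsto(a'/\pi)\cos(\pi u/a')$ gives
$$W_1(g_\#\mu_s,g_\#\mu_{s'})\ge\frac{a'}\pi\big|\operatorname{Re}\,e^{\mathrm i\omega}(\Gamma_s-\Gamma_{s'})\big|,\qquad\Gamma_s=\prod_i(\cos\alpha+\mathrm i\,v_{s,i}\sin\alpha),$$
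where $v_{s,i}=\int\gamma_i\,d\mu_{s,i}$ is an average of $\kappa$ signs.

Let $\tau_i$ be the fraction of places where row $i$ of $s$ and $s'$ differ. Then $\sum_i\tau_i\ge p/4$ and $\mathbb E\,v_{s,i}v_{s',i}=(1-\tau_i)/\kappa$. Using $\cos^p\alpha\ge1/2$ and $\sin^2\alpha\ge1/(2p)$, we obtain
$$\begin{aligned}\mathbb E|\Gamma_s-\Gamma_{s'}|^2&=2\Big(\cos^2\alpha+\frac{\sin^2\alpha}\kappa\Big)^p-2\prod_i\Big(\cos^2\alpha+(1-\tau_i)\frac{\sin^2\alpha}\kappa\Big)\\&\ge2(\cos\alpha)^{2p-2}\,\frac{\sin^2\alpha}\kappa\sum_i\tau_i\ \ge\ \frac1{16\kappa}.\end{aligned}$$

Each $\Gamma_s$ has mean $\cos^p\alpha$ and depends on $p\kappa$ signs. Flipping one sign changes it by at most $2\alpha/\kappa$. McDiarmid's inequality, applied to the real and imaginary parts, gives $\mathbb E|\Gamma_s-\Gamma_{s'}|^4\lesssim\kappa^{-2}$.

By the Paley-Zygmund inequality, $|\Gamma_s-\Gamma_{s'}|^2\ge1/(32\kappa)$ with probability at least an absolute constant. One of the two values of $\omega$ makes the real part at least $1/\sqrt2$ times the modulus in absolute value. Thus, with probability at least an absolute constant $c_0>0$,
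$$W_1(g_\#\mu_s,g_\#\mu_{s'})\ge\frac{a'}{8\pi\sqrt\kappa}.$$

Draw $J$ independent copies of $g$. By Chernoff's bound, the probability that fewer than $c_0J/2$ of them satisfy this inequality is at most $e^{-c_0J/8}$. For large $C_2$, this is less than $64^{-2B}$. A union bound over the pairs of codewords completes the proof. □
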